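# Local Non-Negativity Is Optimal for Efficient Private Query Answering on Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private mechanisms often answer queries on low-order marginals by reconstructing tables from noisy measurements. Requiring the tables to come from one non-negative data distribution gives nearly optimal error but takes exponential time. Scalable methods instead require only that the tables be consistent and individually non-negative. We show that no efficient mechanism can avoid the cost of this relaxation.

Consider linear queries on any collection $\mathcal W$ of $k$-way marginals, with $N$ records and $d$ attributes over large domains. Global non-negativity gives error $\tilde O(\sqrt N d^{1/4})$, and local non-negativity gives $\tilde O(\sqrt N|\mathcal W|^{1/4})$. Under the planted clique conjecture (for hypergraphs when $k\ge3$), every polynomial-time private mechanism has error $\Omega(\sqrt N|\mathcal W|^{1/4})$ once $N\ge\sqrt{|\mathcal W|}$.

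When queries may also use one large attribute, such as geography, we find the optimal polynomial-time exponent for pairwise marginals at every polynomial domain size. In the same setting, assuming hardness of sparse noisy parity, we show that the exponent of Dwork, Nikolov and Talwar is optimal for binary attributes and even $k$. All of these lower bounds come from one reduction, which turns an accurate private mechanism into a small circuit that refutes random constraint systems.

## 1 Introduction

Most statistics published under differential privacy, including census tabulations [1], involve only a few attributes at a time. Each is a linear query on a low-order marginal, such as a single cell, a sum over a set of categories, or the average of a bounded score. A mechanism can answer many such queries accurately by exploiting the fact that all the answers describe one dataset.

The usual way to do this is *reconstruction*, which fits a model to noisy measurements and answers queries from the model. Fitting a non-negative distribution over the whole data universe gives nearly optimal error [2, 3, 4], but the universe has exponential size. Private-PGM [5] and the algorithms of Ghazi et al. [6] reduce the cost to an exponential in treewidth. McKenna et al. [7] and Mullins et al. [8] avoid exponential cost by constraining the tables only locally. The latter call their constraint *local non-negativity* and report large empirical gains from it. This raises a basic question: can another efficient mechanism recover the accuracy that local constraints give up?

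Earlier hardness results do not settle this question. Pairwise marginals are hard for mechanisms that must output synthetic data [9], but these methods output tables. The results of [10, 11, 12] allow any output, but their queries run cryptographic decryption algorithms. For binary attributes, Dwork, Nikolov and Talwar [13] obtained error $\tilde O(\sqrt N d^{\lceil k/2\rceil/4})$ in polynomial time, which is optimal for $k=2$. Cohen-Addad et al. [14] suggested that the gap for larger $k$ is related to hard problems on random tensors.

The closest work is by Ullman [15], who showed that it is hard to answer $N^{2+o(1)}$ counting queries supplied as input. Assuming local pseudorandom generators, his queries can be circuits of depth six. We use his idea of hiding a fingerprinting code inside the queries. His construction also contains the idea behind a qualitative version of our result for binary attributes.

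We prove lower bounds that match the error of efficient reconstruction. The main one says that, for every workload of $k$-way marginals over large domains, Gaussian noise followed by locally non-negative least squares is optimal among all efficient mechanisms up to a factor $O(\sqrt{\log d})$. This holds already for pairwise tables, under the ordinary planted clique conjecture. For smaller domains we give a semidefinite reconstruction, with matching lower bounds in two regimes when queries may use one additional large attribute. We also derive two lower bounds for plain marginal counts. Section 5 describes the cases that remain open.

## 2 Preliminaries

A record is $x=(x_0,x_1,\dots,x_d)$, with $x_0\in[n_0]$ and $x_a\in[\ell]$ for $a\ge1$. We call $x_0$ the *stratum*. It models an attribute, such as geography, that is crossed with every table. Setting $n_0=1$ removes it. A dataset $\mathcal D$ has at most $N$ records.

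The order $k\ge2$ is a constant. In asymptotic statements $d\to\infty$, all other size parameters are at most polynomial in $d$, and $\tilde O$ hides logarithmic factors.

### 2.1 Linear queries on marginals

A *workload* is a family $\mathcal W\subseteq\binom{[d]}k$. For $\gamma\in\mathcal W$, the marginal $\mu_\gamma(s,u)$ counts the records with $x_0=s$ and $x_\gamma=u$.

A *query on $\mathcal W$* consists of a set $\gamma\in\mathcal W$ and a table $f:[n_0]\times[\ell]^\gamma\to[-1,1]$. Its answer is
$$\langle f,\mu_\gamma\rangle=\sum_{x\in\mathcal D}f(x_0,x_\gamma).$$
A mechanism receives a dataset and a list $(\gamma_j,f_j)_{j\le M}$ of queries with true answers $a\in\mathbb R^M$. It returns estimates $\hat a$. Its *error* is the worst case, over datasets and lists, of
$$\Big(\tfrac1M\,\mathbb E\|\hat a-a\|_2^2\Big)^{1/2}.$$

### 2.2 Differential privacy

**Definition 1** (Differential privacy; [16]). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if, for every query list, all datasets $\mathcal D,\mathcal D'$ that differ by adding or removing one record, and every event $E$,
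$$\Pr[\mathcal M(\mathcal D)\in E]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in E]+\delta.$$

We call a mechanism *private* if it is $(1,\frac1{24N})$-DP. It has *size $s$* if randomized Boolean circuits with $s$ gates compute it on the inputs under consideration. It is *efficient* if its size is polynomial.

Every polynomial-time mechanism is efficient in this sense, whether it works through tables, a model or synthetic data. The circuits may depend arbitrarily on $\mathcal W$, while the query tables are part of their input.

### 2.3 Query answer reconstruction

Algorithm 1 is the projection mechanism of Nikolov, Talwar and Zhang [3], with a general constraint set.

**Algorithm 1: Measure and reconstruct.** The input is a dataset, a query list and a compact convex set $\mathcal K$ of table collections.

1. Set $\kappa=(1+\sqrt{2\ln(1/\delta)})/\epsilon$ and measure $z=a+\mathcal N(0,\kappa^2MI)$.
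2. Find $\hat\mu\in\mathcal K$ minimizing $\sum_j(z_j-\langle f_j,\hat\mu_{\gamma_j}\rangle)^2$.
3. Return $\hat a_j=\langle f_j,\hat\mu_{\gamma_j}\rangle$ for each $j$.

We use three constraint sets.

- **Global non-negativity.** The set $\mathcal K_{\rm glob}$ contains the marginals of non-negative data vectors with total at most $N$.
- **Local non-negativity.** The set $\mathcal K_{\rm loc}$ contains the non-negative tables that agree on their common sub-marginals and have total at most $N$. Apart from the bound on the total, this is the feasible set of GReM-LNN [8].
- **Semidefinite constraints.** The set $\mathcal K_{\rm psd}\subseteq\mathcal K_{\rm loc}$ also requires the tables in each stratum to extend to a positive semidefinite moment matrix. Appendix A gives the definition.

**Proposition 1.** For $\epsilon\le1$, Algorithm 1 is $(\epsilon,\delta)$-DP. Its error is $O(\sqrt{\kappa N}\,\Lambda^{1/4})$, where
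$$\Lambda=\begin{cases}\ln(2n_0\ell^d)&\text{for }\mathcal K_{\rm glob},\\ |\mathcal W|\ln(2n_0\ell^k)&\text{for }\mathcal K_{\rm loc},\\ (d\ell)^{\lceil k/2\rceil}\ln(2n_0d\ell)&\text{for }\mathcal K_{\rm psd}.\end{cases}$$
With the last two sets it runs in polynomial time.

The first two bounds are direct applications of [3]. The third extends [13] to arbitrary domains and query tables. The proof is in Appendix A.

### 2.4 Hardness assumptions

We use two standard conjectures, stated for circuits. Two sequences of distributions are *hard to distinguish* if every polynomial-size circuit family has advantage below $1/3$ for all large input sizes.

**Assumption $\mathrm{PC}_k$** (Planted clique; [17, 18]). For every $\xi>0$, a uniformly random $k$-uniform hypergraph on $n$ vertices is hard to distinguish from one with a clique planted on $\lfloor n^{1/2-\xi}\rfloor$ uniformly random vertices.

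**Assumption $\mathrm{XOR}_k$** (Sparse noisy parity, $k\ge3$; [19, 20]). For every $\xi>0$, there are lists of $\lfloor d^{k/2-\xi}\rfloor$ sets $\gamma_j\in\binom{[d]}k$ such that $(e_j\prod_{a\in\gamma_j}w_a)_j$ is hard to distinguish from uniform signs. Here $w\in\{\pm1\}^d$ is uniform, and the $e_j$ are independent signs equal to $-1$ with probability $1/50$.

Random lists are conjectured to satisfy the second assumption. The threshold $d^{k/2}$ is supported by sum-of-squares lower bounds [21].

## 3 Efficient Refutation from Private Query Answers

In this section, we show that an accurate private mechanism can be used to certify that random constraints are unsatisfiable.

**Constraint systems.** Fix scopes $\gamma_1,\dots,\gamma_m\in\mathcal W$, with repetitions allowed. A *system* is a list $F=(F_1,\dots,F_m)$ of tables $F_j:[\ell]^{\gamma_j}\to\{\pm1\}$. An *ensemble* $\mathcal U$ is a distribution on systems that is invariant under the map
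$$F\mapsto yF=(y_jF_j)_j\qquad\text{for every }y\in\{\pm1\}^m.$$
A *witness* for $F$ is a vector $w\in[\ell]^d$ with $F_j(w_{\gamma_j})=1$ for at least $23m/24$ indices $j$. A system is *good* if it lies in the support of $\mathcal U$ and has a witness.

**Definition 2.** A *$\beta$-refuter* for $\mathcal U$ is a Boolean circuit that outputs $0$ on every good system and outputs $1$ with probability at least $\beta$ under $\mathcal U$.

**Theorem 1.** Let $\mathcal U$ be an ensemble with $m\ge5000$ constraints, and let $n_0=N$. Suppose a private mechanism of size $s$ has error at most
$$\frac1{250}\min\{N,\ \sqrt N\,m^{1/4}\}$$
on lists of at most $Nm$ queries with values in $\{\pm1\}$. Then $\mathcal U$ has a $\frac12$-refuter of size $\mathrm{poly}(s,N,m,\ell^k)$.

The proof runs the mechanism on the output of Algorithm 2.

**Algorithm 2: Hard instance.** The input is a distribution $\nu$ on good systems.

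1. Set $B=\min\{N,\lfloor\sqrt m/70\rfloor\}$, and let $R$ be the largest power of two with $RB\le N$. Divide $RB$ users into $R$ groups of size $B$, and write $g(i)$ for the group of user $i$.
2. Independently for each group and each $j\le m$, draw a count uniformly from $\{0,\dots,B\}$. Set $y_{ij}=1$ on a uniformly random subset of the group of that size, and $y_{ij}=-1$ on the rest.
3. Independently for each user, draw $F^i\sim\nu$ and let $w^i$ be its lexicographically first witness. The record of user $i$ is $(i,w^i)$.
4. Let $H$ be an $R\times R$ Hadamard matrix. For $r\le R$ and $j\le m$, form the query with scope $\gamma_j$ and table
$$f_{rj}(i,u)=H_{r,g(i)}\,y_{ij}\,F^i_j(u).$$
Set the table to $1$ on unused strata.

The signs $y_{ij}$ form a fingerprinting code [22, 4], and the grouping follows the composition idea of [4]. Accurate answers must correlate with the code of some user, and privacy preserves much of this correlation when that user's record is deleted.

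After the deletion, the user's code appears only through $y_iF^i$. If $F^i$ were drawn from $\mathcal U$, this would reveal nothing about the code. The mechanism therefore separates every distribution on good systems from $\mathcal U$, and a minimax argument turns this into a refuter. The full proof is in Appendix B.

## 4 Applications to Marginal Workloads

We apply Theorem 1 to (1) arbitrary workloads over large domains, (2) intermediate domain sizes, (3) binary attributes and (4) plain marginal counts. Each lower bound holds for all sufficiently large $d$. The proofs are in Appendices C and D.

### 4.1 Optimality of local non-negativity

Let $\mathrm{Tab}(\mathcal W,\ell)$ be the ensemble with one uniformly random sign table for each $\gamma\in\mathcal W$. A record satisfying all of these tables is a clique in a random partite hypergraph.

**Lemma 1.** Assume $\mathrm{PC}_k$, and fix $\xi\in(0,1)$ and $c>0$. For all large $\ell$, all $d\le\ell^{1-\xi}$ and all nonempty $\mathcal W\subseteq\binom{[d]}k$, the ensemble $\mathrm{Tab}(\mathcal W,\ell)$ has no $\ell^{-c}$-refuter of size $\ell^c$.

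Hirahara and Shimizu [23] proved amplification results of this kind for graphs, using random induced subgraphs. We give a short Fourier proof that also covers hypergraphs. It leads to our main result, which needs no stratum.

**Theorem 2** (Local non-negativity is optimal). Assume $\mathrm{PC}_k$. Let $\mathcal W\subseteq\binom{[d]}k$ be any workload with $|\mathcal W|\ge5000$. Let $n_0=1$, $N\ge\sqrt{|\mathcal W|}$ and $\ell\ge d^4N^{1/k}$. Then every efficient private mechanism for queries on $\mathcal W$ has error at least
$$\frac1{250}\sqrt N\,|\mathcal W|^{1/4}.$$
Algorithm 1 attains error $O(\sqrt{N\log d}\,|\mathcal W|^{1/4})$ with local non-negativity, and $O(\sqrt{N\log d}\,d^{1/4})$ with global non-negativity.

The condition on $\ell$ says that each table has more cells than there are records, by a factor polynomial in $d$. For the workload of all $k$-way marginals, efficiency raises the number of records needed for small constant relative error from $\tilde O(\sqrt d)$ to $\tilde\Theta(d^{k/2})$.

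### 4.2 Dependence on the domain size

For smaller domains, semidefinite constraints give a better guarantee than local non-negativity. The next result limits the possible improvement.

**Theorem 3.** Assume $\mathrm{PC}_k$, and fix $\theta,\xi>0$. Let $\mathcal W=\binom{[d]}k$, $\ell=\lceil d^\theta\rceil$ and $n_0=N\ge d^{k/2}$. Then every efficient private mechanism has error at least
$$\sqrt N\,\big(d\min\{d,\ell\}^{k-1}\big)^{1/4}d^{-\xi}.$$

Up to the factor $d^{-\xi}$ and logarithms, this matches Proposition 1 for $k=2$ and every $\theta$. It also matches for every $k$ when $\theta\ge1$.

For pairwise tables with $\ell\le d$, the optimal efficient error therefore grows as $\ell^{1/4}$. The error of the exponential-time mechanism depends only logarithmically on $\ell$.

### 4.3 Binary attributes

**Theorem 4.** Assume $\mathrm{XOR}_k$, and fix $\xi>0$. Let $\mathcal W=\binom{[d]}k$, $\ell=2$ and $n_0=N\ge d^{k/4}$. Then every efficient private mechanism has error at least $\sqrt N\,d^{k/8-\xi}$.

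For even $k$, this matches the exponent of [13], which Proposition 1 attains with a stratum. The stratum adds only logarithmic factors to the error $\tilde O(\sqrt Nd^{1/4})$ of global non-negativity, so the gap is computational.

### 4.4 Plain marginal counts

Each query in the proof of Theorem 4 is a parity multiplied by a sign that depends on the stratum. Such a query can be written using ordinary cells of binary marginals in two ways.

The first stores the signs as *public attributes*. In this setting, neighboring datasets differ only in the private attributes of one record, and the workload is fixed in advance.

**Corollary 1.** Assume $\mathrm{XOR}_k$, and fix $\xi\in(0,\frac14)$. Consider $N=\lfloor d^{k/4-\xi}\rfloor$ records with $d$ private and $5000N^2$ public binary attributes. No efficient private mechanism releases every $(k+1)$-way marginal with root mean square $\ell_1$ error at most $N/250$.

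Without the efficiency requirement, $\tilde O(\sqrt d)$ records suffice, by private multiplicative weights [2] on the universe $[N]\times\{\pm1\}^d$.

The second way keeps all attributes private and uses cells of higher order. Each cell is supplied as a conjunction of literals.

**Corollary 2.** Assume $\mathrm{XOR}_5$. Consider $N=d$ records with $2d$ binary attributes. Every efficient private mechanism has error $\Omega(d)$ on some list of $O(d^2)$ marginal cells.

Independent Gaussian noise has error $\tilde O(d)$ on these lists, and global non-negativity has error $\tilde O(d^{3/4})$. Thus, at this dataset size and under our assumption, single conjunctions can replace the depth-six circuits of [15].

### 4.5 Summary of bounds

Table 1 collects the matching bounds. In every row, error $\tilde O(\sqrt Nd^{1/4})$ is achievable in exponential time.

| Workload | Domain size | Stratum | Optimal efficient error | Attained by | Assumption |
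|---|---|---|---|---|---|
| Any $\mathcal W$ | $\ell\ge d^4N^{1/k}$ | no | $\sqrt N\lvert\mathcal W\rvert^{1/4}$ | $\mathcal K_{\rm loc}$ | $\mathrm{PC}_k$ |
| All $k$-way | $\ell=d^\theta$, $\theta\ge1$ | yes | $\sqrt Nd^{k/4}$ | $\mathcal K_{\rm loc}$ | $\mathrm{PC}_k$ |
| All pairs | $\ell=d^\theta$, $0<\theta<1$ | yes | $\sqrt N(d\ell)^{1/4}$ | $\mathcal K_{\rm psd}$ | $\mathrm{PC}_2$ |
| All $k$-way, $k\ge4$ even | $\ell=2$ | yes | $\sqrt Nd^{k/8}$ | $\mathcal K_{\rm psd}$ | $\mathrm{XOR}_k$ |

*Table 1. The first row is tight up to $O(\sqrt{\log d})$. The others are tight up to $d^\xi$ for every $\xi>0$.*

## 5 Discussion

The accuracy of efficient private query answering is limited by the difficulty of refuting random constraints. Over large domains, this difficulty prevents any efficient mechanism from improving on local non-negativity by more than a logarithmic factor, however the tables overlap.

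**Limitations.** The lower bounds of Section 4 rely on the conjectures of Section 2.4. They are worst-case statements, so better accuracy may be possible on particular datasets and queries. Our upper bound for local non-negativity uses the constraints of GReM-LNN, but different measurements and loss weights.

We do not settle the case of plain cell counts for constant $k$ when all attributes are binary and private. Our reduction needs somewhere to store the masked fingerprinting code, either in the queries or in public attributes, and that case provides neither.

**Future work.** Besides that case, two gaps remain between our bounds. For binary attributes and odd $k$, they differ by a factor of about $d^{1/8}$. For $k\ge3$ they also differ at intermediate domain sizes. For even $k$, Theorem 1 would close the second gap if random tables on some $(d\ell)^{k/2-\xi}$ scopes are hard to refute.

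## Appendix A. Reconstruction Proofs

We first define $\mathcal K_{\rm psd}$. Let $r_1=\lceil k/2\rceil$ and $r_2=\lfloor k/2\rfloor$. Split each $\gamma\in\mathcal W$ into its first $r_1$ attributes $\gamma^1$ and its remaining attributes $\gamma^2$. For $t=1,2$, let
$$I_t=\Big\{(\tau,u):\tau\in\tbinom{[d]}{r_t},\ u\in[\ell]^\tau\Big\},$$
grouped into blocks by $\tau$. For $\mu\in\mathcal K_{\rm loc}$, let $N_s$ be the total of stratum $s$, which is the same in every table.

We put $\mu$ in $\mathcal K_{\rm psd}$ if, for each $s$, there is a positive semidefinite matrix $X_s$ indexed by $I_1\sqcup I_2$ with two properties:

1. Each diagonal block is a diagonal matrix with trace $N_s$.
2. For each $\gamma\in\mathcal W$, the block $(\gamma^1,\gamma^2)$ of $I_1\times I_2$ equals $\mu_\gamma(s,\cdot)$.

The true marginals lie in this set. To see this, take $X_s=\sum_{x\in\mathcal D:\,x_0=s}v(x)v(x)^\top$, where $v(x)_{(\tau,u)}=\mathbb I[x_\tau=u]$.

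We use two standard bounds. First, the maximum absolute value of $n$ centered Gaussians of variance at most $v$ has expectation at most $\sqrt{2v\ln(2n)}$. Second, for $n_1\times n_2$ matrices $Y_j$ and independent standard Gaussians $g_j$, we have [24, Theorem 4.1.1]
$$\mathbb E\Big\|\sum_jg_jY_j\Big\|\le\sqrt{2v\ln(n_1+n_2)},\qquad v=\max\Big\{\Big\|\sum_jY_jY_j^\top\Big\|,\Big\|\sum_jY_j^\top Y_j\Big\|\Big\}.\tag{1}$$

**Proof of Proposition 1.** The answers have $\ell_2$ sensitivity at most $\sqrt M$. Privacy follows from the Gaussian mechanism [13, Lemma 2.3] and post-processing.

Write $z=a+\kappa\sqrt Mg$. The true tables are feasible, so $\|z-\hat a\|^2\le\|z-a\|^2$. Expanding gives
$$\|\hat a-a\|^2\le2\kappa\sqrt M\langle g,\hat a-a\rangle.$$
Since $\mathbb E\langle g,a\rangle=0$, it suffices to show that
$$\omega(\mathcal K):=\mathbb E\sup_{\mu\in\mathcal K}\sum_jg_j\langle f_j,\mu_{\gamma_j}\rangle=O(N\sqrt{M\Lambda}).$$

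*Global non-negativity.* The supremum is at most $N\max_x|\sum_jg_jf_j(x_0,x_{\gamma_j})|$. This is a maximum over $n_0\ell^d$ Gaussians of variance at most $M$, which gives the bound.

*Local non-negativity.* Let $M_\gamma$ be the number of queries with scope $\gamma$. Each table is non-negative with total at most $N$. Maximizing over each table separately and applying Cauchy–Schwarz gives
$$\omega(\mathcal K_{\rm loc})\le N\sum_\gamma\sqrt{2M_\gamma\ln(2n_0\ell^k)}\le N\sqrt{2M|\mathcal W|\ln(2n_0\ell^k)}.$$

*Semidefinite constraints.* Fix a stratum $s$. Let $Q_j$ be the $I_1\times I_2$ matrix with $f_j(s,\cdot)$ in block $(\gamma_j^1,\gamma_j^2)$ and zeros elsewhere. Define
$$A_1=\frac M{d^{r_1}}I+\ell^{-r_2}\sum_jQ_jQ_j^\top,\qquad A_2=\frac M{d^{r_2}}I+\ell^{-r_1}\sum_jQ_j^\top Q_j.$$
Factor $X_s$ so that its $I_t\times I_{t'}$ part is $U_tU_{t'}^\top$.

Each $Q_jQ_j^\top$ is supported on one diagonal block and has diagonal entries at most $\ell^{r_2}$. There are at most $d^{r_1}$ blocks, so property 1 gives $\|A_1^{1/2}U_1\|_F^2\le2MN_s$. In the same way, $\|A_2^{1/2}U_2\|_F^2\le2MN_s$.

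Put $Y_{sj}=A_1^{-1/2}Q_jA_2^{-1/2}$. By property 2, stratum $s$ contributes
$$\sum_jg_j\operatorname{tr}(U_1^\top Q_jU_2)\le2MN_s\Big\|\sum_jg_jY_{sj}\Big\|.$$
Since $A_2^{-1}\preceq(d^{r_2}/M)I$ and $\sum_jQ_jQ_j^\top\preceq\ell^{r_2}A_1$, we have
$$\sum_jY_{sj}Y_{sj}^\top\preceq\frac{(d\ell)^{r_2}}MI,\qquad\text{and likewise}\qquad\sum_jY_{sj}^\top Y_{sj}\preceq\frac{(d\ell)^{r_1}}MI.$$
Apply (1) to the direct sums $\bigoplus_sY_{sj}$ and use $\sum_sN_s\le N$. This yields
$$\omega(\mathcal K_{\rm psd})\le2N\sqrt{2M(d\ell)^{r_1}\ln\big(2n_0(d\ell)^{r_1}\big)}.$$

The last two reconstructions are bounded convex quadratic and semidefinite programs of polynomial size. The estimates above tolerate sufficiently small inverse-polynomial errors in the objective and constraints, so standard polynomial-time solvers suffice. ∎

## Appendix B. Proof of the Reduction

A *test of size $s$* is a circuit with at most $s$ gates that maps systems to rational numbers in $[0,1]$. Let $L=m\ell^k$ be the number of bits in a system. The following minimax argument is of the kind used for computational entropy in [25].

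**Lemma 2.** Let $0<\beta\le\frac12$ and $0<\eta<1$. Either $\mathcal U$ has a $\beta$-refuter of size $\mathrm{poly}(s,L,1/\eta)$, or there is a distribution $\nu$ on good systems such that every test $T$ of size $s$ satisfies
$$\mathbb E_\nu T\le\frac{\mathbb E_{\mathcal U}T}{1-\beta}+\eta.\tag{2}$$

**Proof.** If there is no good system, the constant $1$ is a refuter. Otherwise, consider the finite game in which one player chooses a good system $F$ and the other chooses a test $T$. The payoff is
$$T(F)-\frac{\mathbb E_{\mathcal U}T}{1-\beta}\in[-2,1].$$
If no $\nu$ satisfies (2), the minimax theorem gives a distribution on tests whose expected payoff exceeds $\eta$ against every good $F$.

There are at most $2^L$ systems. By Hoeffding's inequality and a union bound, some average $\bar T$ of $O(L/\eta^2)$ tests satisfies
$$\bar T(F)>\tau_0+\eta/2\quad\text{for every good }F,\qquad\text{where }\tau_0=\frac{\mathbb E_{\mathcal U}\bar T}{1-\beta}.$$
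Choose $\tau\in(\tau_0,\tau_0+\eta/2]$ with $O(\log(2/\eta))$ bits, and output $1$ exactly when $\bar T(F)<\tau$. This circuit outputs $0$ on good systems. By Markov's inequality, it outputs $1$ with probability at least $\beta$ under $\mathcal U$. ∎

**Proof of Theorem 1.** Apply Lemma 2 with $\beta=\frac12$, $\eta=\frac1{2m}$ and test size $s'$. Here $s'=\mathrm{poly}(s,N,m,\ell^k)$ is large enough for the tests in Step 4, and does not depend on $\nu$. If the lemma gives a refuter, we are done. Otherwise, run Algorithm 2 with the resulting $\nu$, and run the mechanism on its output. We derive a contradiction.

*Step 1: The answers estimate the group means.* Let $\alpha$ be the error bound in the theorem. We have $B\ge\min\{N,\sqrt m\}/140$ and $RB\ge N/2$. Hence
$$\frac\alpha{B\sqrt R}\le\frac{\sqrt{280}}{250}<\frac1{12}.$$
For each group $g$ and each $j$, define
$$b_{gj}=\sum_{i\in g}y_{ij}F^i_j(w^i_{\gamma_j}),\qquad\bar y_{gj}=\frac1B\sum_{i\in g}y_{ij}.$$
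The true answers form the $R\times m$ matrix $a=Hb$. Set $\hat b=H^\top\hat a/R$, so that $\|\hat b-b\|_F^2=\|\hat a-a\|_F^2/R$. The average over $(g,j)$ of $\mathbb E|\hat b_{gj}-b_{gj}|/B$ is then at most $\alpha/(B\sqrt R)<1/12$.

Each witness violates at most $m/24$ constraints, so the average of $|b_{gj}/B-\bar y_{gj}|$ is at most $1/12$. Let $S_{gj}$ be $\hat b_{gj}/B$ clipped to $[-1,1]$. Clipping does not increase the distance to $\bar y_{gj}$, and therefore
$$\frac1{Rm}\sum_{g,j}\mathbb E|S_{gj}-\bar y_{gj}|\le\frac16.\tag{3}$$

*Step 2: Some user has a large score.* Define
$$\zeta_{ij}=y_{ij}-\frac1{B+1}\sum_{i'\in g(i)\setminus\{i\}}y_{i'j},\qquad Z_i=\sum_jS_{g(i),j}\,\zeta_{ij}.$$
A sign pattern with $t$ ones in a group has probability $1/\big((B+1)\binom Bt\big)$. Given $t$ ones among the other $B-1$ users, the probability that $y_{ij}=1$ is thus $(t+1)/(B+1)$.

It follows that, conditional on the other users' signs $y_{-i}$, the variables $\zeta_{i1},\dots,\zeta_{im}$ are independent, with mean zero and variance at most one. Also $|Z_i|\le2m$.

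Direct calculation gives
$$\sum_{i\in g}\zeta_{ij}=\frac{2B}{B+1}\bar y_{gj},\qquad\mathbb E\bar y_{gj}^2=\frac{B+2}{3B}\ge\frac13.$$
We have $S_{gj}\bar y_{gj}\ge\bar y_{gj}^2-|S_{gj}-\bar y_{gj}|$ and $2B/(B+1)\ge1$. By (3), $\sum_i\mathbb EZ_i\ge Rm/6$. Fix a user $i$ with
$$\mathbb EZ_i\ge\frac m{6B}.\tag{4}$$

*Step 3: The score survives deletion.* Define $Z_i'$ in the same way as $Z_i$, but run the mechanism with the record of user $i$ deleted. Keep the queries unchanged.

For each fixed outcome of Algorithm 2, the positive part of the score is a function of the mechanism's output with values in $[0,2m]$. Integrating the privacy inequality over its level sets, and then averaging over outcomes, gives
$$\mathbb EZ_i\le e\,\mathbb E(Z_i')_++\frac{2m}{24N}\le e\,\mathbb E(Z_i')_++\frac m{12B}.\tag{5}$$

*Step 4: The score after deletion is small.* Let $\rho$ consist of all the signs $y$, the other users' systems and witnesses, and the mechanism's coins. It is independent of $F^i$.

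For fixed $\rho$, the map $F^i\mapsto(Z_i')_+/(2m)$ is a test of size $s'$. It builds the queries, runs the mechanism and computes the score. It does not need $w^i$, because that record has been deleted. Averaging (2) over $\rho$ gives
$$\mathbb E_{F^i\sim\nu}(Z_i')_+\le2\,\mathbb E_{F^i\sim\mathcal U}(Z_i')_++1.$$

Suppose now that $F^i\sim\mathcal U$. By invariance, $y_iF^i$ is independent of $\rho$. The mechanism's input depends on $(y_i,F^i)$ only through $y_iF^i$. Its output is therefore conditionally independent of $y_i$ given $y_{-i}$.

By Step 2, $Z_i'$ then has mean zero and variance at most $m$, so $\mathbb E(Z_i')_+=\frac12\mathbb E|Z_i'|\le\sqrt m/2$. Returning to $F^i\sim\nu$, we obtain
$$\mathbb E(Z_i')_+\le\sqrt m+1\le2\sqrt m.\tag{6}$$

Together, (4), (5) and (6) give $m/(12B)\le2e\sqrt m$. Thus $B\ge\sqrt m/(24e)>\sqrt m/70$, contradicting the choice of $B$. ∎

The proof uses only two properties of the mechanism besides its size. It must be accurate on the outputs of Algorithm 2. It must also be private with respect to an operation on the dataset that removes all dependence on one witness.

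## Appendix C. Hardness of Refuting Random Tables

We use hypercontractivity [26, Theorem 9.21]. A polynomial $P$ of degree at most $J$ in independent uniform signs satisfies $\|P\|_t\le(t-1)^{J/2}\|P\|_2$ for $t\ge2$.

**Proof of Lemma 1.** Suppose that, for infinitely many $\ell$, there is a refuter $C$ of size $\ell^c$ with $p=\mathbb EC\ge\ell^{-c}$. We construct a distinguisher for planted clique.

Let $b=\lceil\ell^{\xi/2}\rceil$ and $n=d\ell b$. The input $G$ is a hypergraph on $[d]\times[\ell]\times[b]$, encoded with $+1$ for edges and $-1$ for non-edges. A map $\phi:[d]\times[\ell]\to[b]$ defines a system
$$F^\phi_\gamma(u)=G\big(\{(a,u_a,\phi(a,u_a)):a\in\gamma\}\big).$$
Draw $\lceil\ell^{c+1}\rceil$ independent uniform maps $\phi$. Declare $G$ uniformly random if $C(F^\phi)=1$ for at least one of them.

*Planted case.* Let the clique have size $K=\lfloor n^{1/2-\xi/16}\rfloor$. Since $db\le2\ell^{1-\xi/2}$ and $n\le2\ell^2$,
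$$\frac K{db}=\Omega\Big(n^{-\xi/16}\sqrt{\frac\ell{db}}\Big)=\Omega(\ell^{\xi/8}).$$
For fixed $\phi$ and $a$, the clique misses all $\ell$ vertices $(a,u,\phi(a,u))$ with probability at most $e^{-K/(db)}$. By a union bound, with probability $1-o(1)$ it meets this set for every $a$ and every sampled $\phi$.

In that event, choosing one clique vertex for each $a$ satisfies all constraints of $F^\phi$. Hence $C$ outputs $0$ on every sampled system.

*Uniform case.* Let $h=C/p$ and $X(G)=\mathbb E_\phi h(F^\phi)$, so that $\mathbb EX=1$. Expand $h=\sum_S\hat h(S)\chi_S$ in the table entries. Each $S$ is a set of hyperedges on $[d]\times[\ell]$. Let $v(S)$ be the number of vertices it covers.

The function $\mathbb E_\phi\chi_S(F^\phi)$ is the average of $b^{v(S)}$ distinct characters of $G$. Each of these characters determines $S$, by dropping the third coordinate of every vertex. Different sets $S$ therefore give disjoint families of characters, and
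$$\operatorname{Var}X=\sum_{S\ne\emptyset}\hat h(S)^2\,b^{-v(S)}.$$

Choose a constant integer $J$ with $(\xi/2)J^{1/k}\ge c+1$. Let $h_{\le J}$ be the part of $h$ of degree at most $J$, and set $t=2+\ln(1/p)$. By Hölder's inequality and hypercontractivity,
$$\|h_{\le J}\|_2^2=\langle h,h_{\le J}\rangle\le p^{-1/t}(t-1)^{J/2}\|h_{\le J}\|_2.$$
Thus $\|h_{\le J}\|_2^2\le e^2(1+\ln(1/p))^J$. Sets with $|S|>J$ have $v(S)\ge J^{1/k}$, and $\|h\|_2^2=1/p$. Therefore
$$\operatorname{Var}X\le\frac{e^2(1+c\ln\ell)^J}b+\ell^c\,b^{-J^{1/k}}=o(1).$$

By Chebyshev's inequality, $X(G)\ge\frac12$ with probability $1-o(1)$. In that event, each sampled system is refuted with probability at least $\ell^{-c}/2$. At least one is then refuted with probability $1-o(1)$.

Fixing the distinguisher's coins gives polynomial-size circuits with advantage $1-o(1)$ for infinitely many $n$. This contradicts $\mathrm{PC}_k$. ∎

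## Appendix D. Proofs of the Applications

**Proof of Theorem 2.** The upper bounds follow from Proposition 1. For the lower bound, set $\ell_0=d^2$. By Lemma 1, $\mathrm{Tab}(\mathcal W,\ell_0)$ has no polynomial-size $\frac12$-refuter. Theorem 1, with $m=|\mathcal W|$, gives the claimed bound for domain size $\ell_0$ with $N$ strata. It remains to remove the stratum.

By Bertrand's postulate, there is a prime $p$ with $\max\{d,N^{1/k}\}\le p\le4dN^{1/k}$. Assign to each stratum $s$ a distinct polynomial $P_s$ over $\mathbb F_p$ of degree less than $k$. Encode records by
$$(s,u_1,\dots,u_d)\mapsto\big((P_s(a),u_a)\big)_{a\in[d]}.$$
Each new attribute takes at most $p\ell_0\le\ell$ values when $d\ge4$.

Any $k$ encoded attributes determine $s$ by interpolation. A query $f(s,u_\gamma)$ therefore becomes a query on the encoded attributes in $\gamma$, where unused cells get the value $1$. The transformation is efficient, preserves answers and maps neighbors to neighbors. A mechanism without strata thus gives one with strata and the same error. ∎

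**Proof of Theorem 3.** Fix a small $\xi'>0$, and let $d_0=\lfloor\min\{d,\ell\}^{1-\xi'}\rfloor$. Choose $t=\lfloor d/d_0\rfloor$ disjoint blocks of $d_0$ attributes. Let $\mathcal U_0=\mathrm{Tab}(\binom{[d_0]}k,\ell)$, and let $\mathcal U$ place an independent copy of $\mathcal U_0$ on each block. It has
$$m=t\binom{d_0}k=\Omega(d\,d_0^{k-1})$$
constraints, and $\sqrt m\le d^{k/2}\le N$.

Suppose $\mathcal U$ has a polynomial-size $\frac12$-refuter $C$, and put $T=1-C$. Take $\beta=\eta=1/(10t)$. Since $d$ is polynomial in $\ell$, Lemmas 1 and 2 give a distribution $\nu$ on good systems for $\mathcal U_0$ that satisfies (2) for all tests of the size of $T$.

Replace the $t$ blocks by samples from $\nu$, one at a time. At each step, apply (2) with the other blocks fixed. This gives
$$\mathbb E_{\nu^t}T\le(1-\beta)^{-t}\big(\mathbb E_{\mathcal U}T+t\eta\big)\le\frac{10}9\Big(\frac12+\frac1{10}\Big)<1.$$
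But a union of good blocks is good, so $\mathbb E_{\nu^t}T=1$. This contradiction shows that no such refuter exists.

Theorem 1 now gives error at least $\sqrt Nm^{1/4}/250$. Taking $\xi'$ small in terms of $\xi$ and $k$ proves the claim. ∎

**Proof of Theorem 4.** We may assume $\xi<1$. Identify $[2]$ with $\{\pm1\}$, and take the $m=\lfloor d^{k/2-\xi}\rfloor$ scopes from $\mathrm{XOR}_k$. Let $\mathcal U$ be the ensemble
$$F_j(u)=\sigma_j\prod_{a\in\gamma_j}u_a$$
with independent uniform signs $\sigma_j$.

If the signs are instead the noisy parities of $w$, then $w$ is a witness with probability $1-o(1)$, because $1/50<1/24$. A polynomial-size $\frac12$-refuter would therefore distinguish the two distributions with advantage at least $\frac12-o(1)$. So none exists, and Theorem 1 gives the bound. ∎

The same argument applies to any prefix of the list of scopes whose length tends to infinity. With $m=5000N^2$, Algorithm 2 has $B=N$ and $R=1$. Its queries take the form
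$$f_j(i,u)=c_{ij}\prod_{a\in\gamma_j}u_a,\qquad c_{ij}\in\{\pm1\},\tag{7}$$
and the proof of Theorem 1 rules out error at most $N/250$ on these instances.

**Proof of Corollary 1.** For large $d$, we have $m=5000N^2\le d^{k/2-\xi}$. Give record $i$ the private attributes $w^i$ and the public attributes $(c_{ij})_{j\le m}$.

Query (7) is a signed sum of the cells in the marginal on $\gamma_j$ and public attribute $j$. Its error is at most the $\ell_1$ error of that marginal.

In Step 3 of the reduction, replace deletion by resetting the private attributes of record $i$ to all ones. This gives a neighboring dataset that can be built without $w^i$. The rest of the proof is unchanged. ∎

**Proof of Corollary 2.** Take $k=5$, $N=d$ and $m=5000d^2$, which is at most $d^{9/4}$ for large $d$. Encode the stratum by $d$ indicator attributes, giving $2d$ binary attributes in total.

For each $j$, each sign $c$ and each pattern $v\in\{\pm1\}^{\gamma_j}$, form the cell that requires $u_{\gamma_j}=v$ and requires every indicator $i$ with $c_{ij}\ne c$ to be zero. On encoded records, query (7) is a signed sum of these $64$ cells.

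By Cauchy–Schwarz, error $\alpha$ on the list of $64m$ cells gives error at most $64\alpha$ on the queries (7). Hence $\alpha>d/16000$. ∎
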